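Claude

*Autonomous unpublished manuscript*

Article

# Limits of Nested Seed Selection for Influence Maximization under Fairness Budgets

**Abstract:** Influence maximization under fairness budget distribution (FBIM) seeks $k$ seeds while keeping the number taken from each of several disjoint communities between two given bounds. Greedy selection achieves the ratio $1/2$, and its solutions can be nested: for fixed community bounds, one ordering of seeds serves every total budget $k$. For a single $k$, the ratio is known to improve to $1-1/e$. We ask how far it can be improved when nesting is kept. We first construct networks on which no ordering exceeds $(\sqrt5-1)/2+\epsilon$ at all budgets, under either the Independent Cascade or the Linear Threshold model. We then prove that, under Independent Cascade, no polynomial-time algorithm reaches $0.583$ at all budgets with inverse-polynomial probability, unless NP = RP. Finally, we show that these obstacles disappear for guarantees in expectation. A random ordering, computable in expected polynomial time, achieves $1-1/e-\epsilon$ in expectation at every budget. The construction works for every non-negative monotone submodular function, also under any matroid, and its ratio is optimal for polynomially many value queries.

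**Keywords:** fairness budget; influence maximization; submodular maximization; incremental maximization; hardness of approximation

**MSC:** 68W25; 68Q17; 90C27

## 1. Introduction

A viral marketing campaign often starts before its final size is known. The advertiser recruits a few users, receives more funds, and recruits more. A recruited user cannot be withdrawn, so the advertiser needs a list whose first $k$ names form a good seed set for every $k$. In classical influence maximization [2], the greedy algorithm supplies such a list with ratio $1-1/e$ [3]. This is the best polynomial-time ratio even for a single $k$ [7], so nesting costs nothing.

**FBIM problem.** Nguyen et al. [1] added fairness budgets to this setting. Given disjoint target communities $C_1,\dots,C_K$ and an influence function $f$, their problem is

$$\max\big\{f(S):\ S\subseteq C_1\cup\dots\cup C_K,\ |S|\le k,\ k_i^l\le |S\cap C_i|\le k_i^u\ \text{for all } i\big\}. \tag{1}$$

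For a general monotone submodular $f$, it is called Fair Submodular Maximization (FSM) [4].

Nguyen et al. obtain the ratio $1/2-\epsilon$ by greedy selection on sampled data, and they test it over a range of total budgets. For a single $k$, other methods reach $1-1/e$ [5,6]. However, those methods may select different users when $k$ changes, while greedy selection can simply continue (Lemma 2). We study whether $1/2$ can be improved without giving up this property. Throughout, the community bounds are fixed and $k$ varies. Our contributions are as follows.

- We prove two lower bounds for orderings that must be good at all budgets at once.

  (1) Under both the Independent Cascade (IC) and the Linear Threshold (LT) model, there are two-community instances on which every ordering has ratio at most $(\sqrt5-1)/2+\epsilon\approx0.618+\epsilon$ at some budget (Theorem 1).

  (2) Under IC, no polynomial-time algorithm finds an ordering of ratio $0.583$ with inverse-polynomial probability, unless NP = RP. For FSM, the same bound holds unconditionally for polynomially many value queries (Theorem 2). Thus a nested high-probability guarantee can gain at most $0.083$ over $1/2$.

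- We determine the limit exactly for guarantees in expectation. For FSM, and for FBIM under IC and LT, we construct a random ordering with expected ratio $1-1/e-\epsilon$ at every budget (Theorem 3 and Corollary 1). For FSM and IC, this matches the hardness known for a single budget.

**Organization.** Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 proves the lower bounds. Section 5 presents the random ordering and its analysis, and Section 6 concludes.

## 2. Related Works

The relevant literature falls into three groups.

(1) *A single budget.* The greedy ratio $1/2$ for matroids is due to Fisher et al. [10], and Calinescu et al. [6] raised it to $1-1/e$. Celis et al. [5] obtained $1-1/e$ for two-sided bounds on disjoint groups. El Halabi et al. [4] reduced such bounds to a matroid and gave the Fair Greedy algorithm on which [1] builds. The ratio $1-1/e$ is optimal [7–9].

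(2) *All budgets at once.* Hassin and Rubinstein [12] introduced this requirement for weighted matchings, and Matuschke et al. [13] showed that randomization improves their ratio. The closest work is that of Bienkowski et al. (2026) [11], who treat monotone submodular functions with no community bounds. With unrestricted computation, they achieve a ratio of about $0.728$, and they show that a deterministic ordering cannot exceed $0.8$. Theorem 1 shows that two communities already push the best ratio below $1-1/e$. Under fairness or matroid constraints, we know of no earlier guarantee above $1/2$ that holds at all budgets, even in expectation.

(3) *Combined objectives.* Streeter et al. [14] and Zhang et al. [15] optimize assignments or rankings under a combined submodular objective. Their benchmark is the best single assignment or ranking. Ours is a separate optimum for each $k$, and these optima need not be nested. If the items arrive online, Kapralov et al. [16] show that $1/2$ is optimal for submodular welfare unless NP = RP. In our setting the whole instance is known.

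Our algorithm borrows two ideas. Ganz Rozenman et al. (2026) [17] optimize over one matroid by swapping elements at the times of a Poisson process. Krause et al. (2011) [18] use multiplicative weights to turn weighted submodular guarantees into a random solution. We add a staggered schedule, in which each position has its own clock, and a potential function that compares one run with all the optima.

## 3. Preliminaries

The function $f$ is always non-negative, monotone, and submodular, as influence functions under IC and LT are [2]. We write $f(e|S)=f(S\cup\{e\})-f(S)$ and assume that $0\le k_i^l\le k_i^u\le|C_i|$ are integers. Table 1 lists the remaining notation.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $n$, $T$ | the number of nodes in the network and in the target communities |
| $L$, $r$ | $\sum_i k_i^l$ and $\sum_i k_i^u$ |
| $\mathrm{OPT}_k$ | the optimum of (1) for total budget $k$ |
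| $S_k$ | the set of the first $k$ entries of an ordering or tuple |
| $a_J$ | the set $\{a_j:j\in J\}$ for a tuple $a$ |
| $[t]$ | $\{1,\dots,t\}$ |

A set is *fair* if it meets the community bounds in (1).

**Definition 1** (Fair ordering)**.** *A fair ordering is a sequence of $r$ distinct target nodes such that $S_k$ is fair for every budget $k$ with $\max(L,1)\le k\le r$. It is **$\alpha$-good** if $f(S_k)\ge\alpha\,\mathrm{OPT}_k$ for all these $k$. A random fair ordering is **$\alpha$-good in expectation** if $\mathbb E f(S_k)\ge\alpha\,\mathrm{OPT}_k$ for all these $k$.*

Our algorithm uses only the following structure.

**Definition 2** (Exchange system)**.** *An exchange system on $T$ elements consists of families $\mathcal A_t$ of admissible $t$-tuples, $0\le t\le r$, with a polynomial-time membership test. Entries may repeat, the empty tuple is admissible, and for $t\ge1$:*

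1. *$\mathcal A_{t-1}$ is exactly the set of prefixes of length $t-1$ of tuples in $\mathcal A_t$;*
2. *for all $a,o\in\mathcal A_t$, there is a permutation $\pi$ of $[t]$ such that, for each $j$, replacing $a_j$ alone by $o_{\pi(j)}$ gives an admissible tuple.*

*In such a system, $\mathrm{OPT}_t$ denotes $\max_{o\in\mathcal A_t}f(o_{[t]})$.*

**Lemma 1.** *Fairness budgets define an exchange system with the same values $\mathrm{OPT}_k$ for $k\ge L$. Each tuple in $\mathcal A_r$ can be converted in polynomial time into a fair ordering without decreasing any $f(S_k)$.*

**Proof of Lemma 1.** Reserve $k_i^l$ of the first $L$ positions for $C_i$, and call the later positions free. Declare a tuple admissible if each reserved position holds a member of its community and, for each $i$, at most $k_i^u-k_i^l$ free positions hold members of $C_i$. Property 1 is immediate.

For property 2, let $\pi$ fix the reserved positions. On the free positions, match as many entries of $o$ as possible to entries of $a$ from the same community, and match the rest arbitrarily. If an entry of $o$ from $C_i$ is among the rest, then $a$ has fewer free entries from $C_i$ than $o$ does. Hence one more is allowed.

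For the conversion, replace each repeated occurrence of a node by a member of the same community that appears nowhere in the tuple. One exists because $k_i^u\le|C_i|$. Each prefix set only grows, and those of length at least $L$ become fair. The same conversion applies to shorter tuples. Conversely, a fair set of size at most $k$ extends to a fair set of size $k$, which can be listed as an admissible tuple. So the optima agree. □

**Greedy ordering.** Starting from the empty tuple, repeatedly append the admissible element $g_t$ of largest marginal gain. Put $G_t=f(\{g_1,\dots,g_t\})$. When all lower budgets are zero, this is Fair Greedy. The following is the classical argument of [10].

**Lemma 2.** *In every exchange system, $\mathrm{OPT}_t/2\le G_t\le \mathrm{OPT}_t$ for all $t$.*

**Proof of Lemma 2.** Apply property 2 to $(g_1,\dots,g_t)$ and an optimal tuple $o$. By property 1, $o_{\pi(j)}$ was a candidate in step $j$. Hence

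$$\mathrm{OPT}_t\le G_t+\sum_{j\le t} f(o_{\pi(j)}|g_{[j-1]})\le G_t+\sum_{j\le t} f(g_j|g_{[j-1]})\le 2G_t .$$

The other inequality holds because the greedy tuple is admissible. □

We use two known hardness results. Fix any $\eta$ with $1-1/e<\eta<1$.

**Fact 1** ([7])**.** *Given an integer $q$ and a family of subsets of a finite set $\Omega$, it is NP-hard to distinguish the case in which some $q$ subsets cover $\Omega$ from the case in which any $q$ subsets cover at most $\eta|\Omega|$ points.*

**Fact 2** ([8,9])**.** *Let $h:2^E\to[0,1]$ be monotone and submodular, with $h(\emptyset)=0$, and suppose that some set of size $q$ has value $1$. No randomized algorithm with polynomially many value queries finds, for every such input and with probability at least $2/3$, a set of size at most $q$ and value above $\eta$.*

This form of Fact 2 follows by dividing the standard hard functions by their optimum and truncating at $1$.

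## 4. Lower Bounds for Fair Orderings

### 4.1. Construction Description

Both constructions contain a community of strong users with upper budget one. A small total budget forces the ordering to commit to one of these users. At a larger budget, other communities can reach that user's audience, and a different commitment would have been better.

**Construction A.** Let $\gamma=(\sqrt5-1)/2$, let $Z$ be a large integer, and put $Y=\lfloor2\gamma Z\rfloor$. The target communities are $\{a,b\}$, with upper budget 1, and $\{c,c'\}$, with upper budget 2. Both lower budgets are zero. Node $a$ has arcs to $c$ and $c'$. Nodes $c$, $c'$, and $b$ have arcs to $Z$, $Z$, and $Y$ private sinks, respectively. All arcs have weight 1.

**Construction B.** Here the substitute users are also hard to find, which allows us to defeat several commitments in turn. Let $h:2^E\to[0,1]$ be monotone and submodular with $h(\emptyset)=0$, and let $1\le q\le|E|$. Put

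$$(x_1,x_2,x_3,x_4)=(100,72,60,58),\qquad k_0=1,\qquad m_j=10^5k_{j-1},\qquad k_j=k_{j-1}+qm_j\quad(j=1,2,3).$$

One community is $\{b_1,b_2,b_3,b_4\}$, with upper budget 1. For each *level* $j=1,2,3$, there are $m_j$ further communities. Each is a copy of $E$ with upper budget $q$. All lower budgets are zero, and $r=k_3$.

Let $h_j(S)$ be the average of $h(S\cap C)$ over the communities $C$ of level $j$. Define

$$f(S)=x_4\mathbf 1[b_4\in S]+\sum_{j=1}^3x_j\max\{\mathbf 1[b_j\in S],\,h_j(S)\}. \tag{2}$$

In the $j$-th maximum, adding $b_j$ gains $1-h_j(S)$. Any other element gains its marginal under $h_j$ if $b_j\notin S$, and zero otherwise. These gains are non-negative and non-increasing in $S$, so $f$ is monotone and submodular.

### 4.2. Theoretical Analysis

**Theorem 1.** *For every $\epsilon>0$, there is an FBIM instance on a directed forest, with two target communities, that has no $\big((\sqrt5-1)/2+\epsilon\big)$-good fair ordering under IC or LT.*

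**Proof of Theorem 1.** Use Construction A. Every node has at most one incoming arc, of weight 1, so both models activate exactly the reachable nodes. We have $\mathrm{OPT}_1\ge f(\{a\})=2Z+3$ and $\mathrm{OPT}_3\ge f(\{b,c,c'\})=2Z+Y+3$.

If an ordering does not start with $a$, then $f(S_1)\le Y+1$. If it does, then $S_3=\{a,c,c'\}$ and $f(S_3)=2Z+3$. As $Z\to\infty$, the resulting bounds on the ratio tend to $\gamma$ and to $1/(1+\gamma)=\gamma$. □

**Lemma 3.** *In Construction B, suppose that $h$ has value $1$ on some set of size $q$. Suppose also that a fair ordering satisfies*

$$f(S_{k_j})\ge0.583\,\mathrm{OPT}_{k_j}-0.01\qquad(j=0,1,2,3). \tag{3}$$

*Then its entries in some copy of $E$ form a set of size at most $q$ whose $h$-value exceeds $\eta:=0.6322$.*

**Proof of Lemma 3.** Take $b_{j+1}$ together with a set of value 1 in every copy of level at most $j$. This fair set has size $k_j$, so

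$$\mathrm{OPT}_{k_j}\ge x_1+\dots+x_{j+1}\qquad(j=0,1,2,3).$$

Assume that the conclusion fails. Then $h_i(S_k)\le\eta$ for all $i$ and $k$. For $i>j$, the set $S_{k_j}$ meets at most $k_j$ copies of level $i$, so $h_i(S_{k_j})\le k_j/m_i\le10^{-5}$.

If the first seed is not $b_1$, $b_2$, or $b_3$, then $f(S_1)\le58$. If it is $b_j$ with $j\le3$, then no other $b_i$ occurs in the ordering, and

$$f(S_{k_j})\le x_j+\eta\,(x_1+\dots+x_{j-1})+0.003 .$$

Table 2 shows that each case contradicts (3). □

**Table 2.** The four cases in Lemma 3.

| First seed | Budget | $f(S_k)$ is at most | $\mathrm{OPT}_k$ is at least | (3) requires at least |
|---|---|---|---|---|
| none of $b_1,b_2,b_3$ | $k_0$ | 58 | 100 | 58.290 |
| $b_1$ | $k_1$ | 100.003 | 172 | 100.266 |
| $b_2$ | $k_2$ | 135.223 | 232 | 135.246 |
| $b_3$ | $k_3$ | 168.742 | 290 | 169.060 |

**Theorem 2.** *Consider a randomized algorithm that, on every instance, returns a $0.583$-good fair ordering with probability at least inverse-polynomial in the instance size.*

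1. *For FBIM under IC, it cannot run in polynomial time unless NP = RP.*
2. *For FSM, it cannot use only polynomially many value queries.*

*Both statements hold even if the ratio is required at only four given budgets.*

**Proof of Theorem 2.** Note that $\eta=0.6322>1-1/e$, and that Construction B has $O(q^2)$ communities.

For part 2, take $h$ as in Fact 2. One query to $f$ costs $O(q^2)$ queries to $h$. Run the algorithm and evaluate $h$ on the selected part of every copy. By Lemma 3, a set of value above $\eta$ is found with inverse-polynomial probability. Polynomially many repetitions then contradict Fact 2.

For part 1, let $E$ be the family in Fact 1, and let $h(X)$ be the fraction of $\Omega$ covered by $X$. Put $Z=100k_3m_1m_2m_3|\Omega|$. For each copy of level $j$ and each point of $\Omega$, create $x_jZ/(m_j|\Omega|)$ sinks. They receive arcs from $b_j$ and from those subsets in the copy that contain the point. Give $b_4$ arcs to $x_4Z$ private sinks. All arcs have probability 1, and the sinks are not targets.

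This network has polynomial size, and a fair set $S$ has influence $Zf(S)+|S|$. Since $|S|/Z\le0.01$, an ordering that is $0.583$-good for the influence satisfies (3). If some $q$ subsets cover $\Omega$, then Lemma 3 and repetition yield $q$ subsets covering more than $\eta|\Omega|$ points, with probability at least $1/2$. In the other case of Fact 1, no such subsets exist. This is an RP algorithm for an NP-hard problem. □

## 5. An Optimal Random Ordering

We now show that a random ordering avoids both lower bounds in expectation. Fix an exchange system and $\epsilon\in(0,1)$, and put

$$\delta=\epsilon/4,\qquad \rho=1-e^{\delta-1},\qquad N=\lceil r^2\delta^{-2}\ln(2T)\rceil .$$

### 5.1. Algorithm Description

We maintain an admissible tuple in which position $j$ counts only with probability $\theta_j$. Algorithm 1 estimates the best replacement at each position. It also returns a number $U$ that bounds the unknown optimum from above in expectation.

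**Algorithm 1:** Probe

**Input:** $a\in\mathcal A_t$ and $\theta\in[0,1]^t$.

1. Draw $N$ independent sets $J\subseteq[t]$, each containing every $j$ independently with probability $\theta_j$.
2. For each $j$ and each $e$ that can admissibly replace $a_j$, let $\hat d_j(e)$ be the sample mean of $f(e|a_{J\setminus\{j\}})$.
3. Let $e_j$ maximize $\hat d_j$, with a fixed rule for ties.
4. Let $U$ be the sample mean of $f(a_J)$ plus $\sum_j\hat d_j(e_j)$.
5. **return** $e_1,\dots,e_t$ and $U$.

Algorithm 2 serves a weighted combination of budgets. Let $w_1,\dots,w_r\ge0$ sum to 1, with $w_r>0$. Put $W_j=\sum_{s\ge j}w_s$ and $W_{r+1}=0$. Time $\tau$ runs from 0 to 1, and we write $u=1-\tau$. *Phase $t$* is the period in which $u$ falls from $W_t$ to $W_{t+1}$, so it has length $w_t$.

Position $j$ opens at the start of phase $j$. From then on, its probability and the time derivative of that probability are

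$$\theta_j=1+\ln\Big(1-\frac{\rho u}{W_j}\Big),\qquad \dot\theta_j=\frac{\rho}{W_j-\rho u}. \tag{4}$$

Thus $\theta_j=\delta$ at opening, and all positions reach $\theta_j=1$ together at the end.

**Algorithm 2:** Staggered Swap

**Input:** weights $w$.

1. Start with the empty tuple $a$.
2. **for** $t=1$ **to** $r$ **do**
   - Append any element that keeps $a$ admissible.
   - During phase $t$, run an independent Poisson clock of rate $\dot\theta_j/\theta_j$ for each $j\le t$. When clock $j$ rings, call Probe$(a,\theta)$ and set $a_j\leftarrow e_j$.
   - If $w_t>0$, call Probe once more at an independent uniform moment of phase $t$. Record its $U$ as $U_t$, leaving $a$ unchanged.
3. **return** $a$ and the recorded values $U_t$.

Algorithm 3 repeats this process, shifting weight toward the budgets that have been served poorly.

**Algorithm 3:** Random Ordering

1. Compute the greedy values $G_t$ and put $I=\{t\in[r]:G_t>0\}$. If $I=\emptyset$, return the greedy tuple.
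2. Put $B=2r+4$, $\beta=4\delta/B^2$, and $H=\lceil B^2\ln(2r)/(2\delta^2)\rceil$.
3. **for** $i=1$ **to** $H$ **do**
   - Let $p^i$ be the distribution on $I$ with $p^i_t\propto\exp(-\beta\sum_{i'<i}z^{i'}_t)$.
   - Run Algorithm 2 with $w_t\propto p^i_t/G_t$ for $t\in I$, and $w_t=0$ otherwise.
   - From its output, compute $z^i_t=(f(S_t)-\rho U_t)/G_t$ for $t\in I$.
4. **return** the tuple of a uniformly random round.

Since $G_t$ is non-decreasing, $r\in I$ whenever $I\neq\emptyset$. Hence $w_r>0$, as Algorithm 2 requires.

### 5.2. Theoretical Analysis

For $a\in\mathcal A_t$, a random set $J$ as in Algorithm 1, and $j\le s\le t$, define

$$F_s=\mathbb E_J\,f(a_{J\cap[s]}),\qquad d_{j,s}(e)=\mathbb E_J\,f(e|a_{(J\cap[s])\setminus\{j\}}).$$

Submodularity and monotonicity give $d_{j,s}(e)\ge d_{j,t}(e)$.

**Lemma 4.** *For fixed $a\in\mathcal A_t$ and $\theta$, Algorithm 1 satisfies $0\le U\le(r+1)\mathrm{OPT}_t$ and*

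$$\mathrm{OPT}_t\le\mathbb E U\le F_t+\sum_{j\le t}\mathbb E\,d_{j,t}(e_j)+\delta\,\mathrm{OPT}_t. \tag{5}$$

**Proof of Lemma 4.** Every evaluated set lies within an admissible $t$-tuple. So each of the $t+1$ terms of $U$ lies in $[0,\mathrm{OPT}_t]$.

Let $o$ be an optimal $t$-tuple, and take $\pi$ from Definition 2. Since $\hat d_j(e_j)\ge\hat d_j(o_{\pi(j)})$,

$$\mathbb E U\ge\mathbb E_J\Big[f(a_J)+\sum_{j\le t}f(o_{\pi(j)}|a_J)\Big]\ge\mathbb E_J\,f(a_J\cup o_{[t]})\ge\mathrm{OPT}_t .$$

For the upper bound, each $\hat d_j(e)$ is a mean of $N$ independent variables in $[0,\mathrm{OPT}_t]$ with expectation $d_{j,t}(e)$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$\mathbb E\max_e\big(\hat d_j(e)-d_{j,t}(e)\big)\le\mathrm{OPT}_t\sqrt{\frac{\ln T}{2N}}\le\frac{\delta}{r}\,\mathrm{OPT}_t .$$

Summing over $j$ proves (5). □

The next lemma is the core of the argument.

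**Lemma 5.** *The output of Algorithm 2 satisfies*

$$\mathbb E\sum_t w_tf(S_t)\ \ge\ \rho\sum_{t:\,w_t>0}w_t\big(\mathbb E U_t-\delta\,\mathrm{OPT}_t\big).$$

**Proof of Lemma 5.** During phase $t$, define the potential

$$\Psi=\sum_{s\le t}c_sF_s,\qquad\text{where } c_s=w_s\ \text{ for } s<t,\qquad c_t=W_t-\rho u .$$

The coefficients are non-negative. By (4),

$$\dot\theta_j\sum_{s=j}^tc_s=\dot\theta_j\,(W_j-\rho u)=\rho\qquad\text{for every } j\le t. \tag{6}$$

Within a phase of positive length, $a$ is a finite-state Markov chain with bounded continuous rates. Indeed, $\theta_j\ge\delta$, $W_j-\rho u\ge(1-\rho)w_r$, and the output probabilities of Probe are polynomials in $\theta$. Hence the derivative of $\mathbb E\Psi$ is the expected *drift* of $\Psi$. The drift is the time derivative at fixed $a$, plus the sum over clocks of the rate times the mean jump.

For $j\le s$, we have

$$F_s=\mathbb E_Jf(a_{(J\cap[s])\setminus\{j\}})+\theta_j\,d_{j,s}(a_j).$$

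Neither the first term nor the function $d_{j,s}$ depends on $a_j$ or $\theta_j$. So the contribution of position $j$ to the drift of $F_s$ is

$$\dot\theta_j\,d_{j,s}(a_j)+\frac{\dot\theta_j}{\theta_j}\cdot\theta_j\big(\mathbb E\,d_{j,s}(e_j)-d_{j,s}(a_j)\big)=\dot\theta_j\,\mathbb E\,d_{j,s}(e_j).$$

Here the expectation is over a call to Probe at the current state. Since $\dot c_t=\rho$, the drift of $\Psi$ equals

$$\rho F_t+\sum_{j\le t}\dot\theta_j\sum_{s=j}^tc_s\,\mathbb E\,d_{j,s}(e_j)\ \ge\ \rho\Big(F_t+\sum_{j\le t}\mathbb E\,d_{j,t}(e_j)\Big)\ \ge\ \rho\,(\mathbb E U-\delta\,\mathrm{OPT}_t).$$

The first inequality uses $d_{j,s}\ge d_{j,t}$ and (6), and the second uses (5). The value $U_t$ is recorded at an independent uniform moment of the phase. Integrating therefore shows that $\mathbb E\Psi$ grows by at least $\rho w_t(\mathbb EU_t-\delta\,\mathrm{OPT}_t)$ during phase $t$.

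At the end of phase $t<r$, we have $u=W_{t+1}$ and

$$\Psi=\sum_{s\le t}w_sF_s+(1-\rho)W_{t+1}F_t .$$

Opening the next position replaces the last $F_t$ by $F_{t+1}\ge F_t$, so $\Psi$ does not decrease. Finally, $\Psi\ge0$ at the start. At the end, $u=0$ and every $\theta_j=1$, so $\Psi=\sum_tw_tf(S_t)$. □

**Theorem 3.** *For every exchange system and every non-negative monotone submodular $f$, Algorithm 3 returns an admissible $r$-tuple with*

$$\mathbb E f(S_t)\ge(1-1/e-\epsilon)\,\mathrm{OPT}_t\qquad\text{for all } t\in[r].$$

*It runs in expected polynomial time and uses $\tilde O(Tr^6/\epsilon^4)$ value queries in expectation.*

**Proof of Theorem 3.** If $t\notin I$, then $\mathrm{OPT}_t=0$ by Lemma 2, and there is nothing to prove. For $t\in I$, Lemmas 2 and 4 place $z^i_t$ in $[-2(r+1),2]$, an interval of length $B$. The regret bound for exponential weights ([19], Theorem 2.2) holds for every realized sequence. For each $t\in I$, it gives

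$$\frac1H\sum_i\langle p^i,z^i\rangle-\frac1H\sum_iz^i_t\le\frac{\ln r}{\beta H}+\frac{\beta B^2}{8}\le\delta .$$

Conditionally on the earlier rounds, Lemmas 5 and 2 give

$$\mathbb E\langle p^i,z^i\rangle\ge-\rho\delta\sum_{t\in I}p^i_t\,\frac{\mathrm{OPT}_t}{G_t}\ge-2\delta .$$

Hence $\mathbb E\big[\frac1H\sum_iz^i_t\big]\ge-3\delta$. By (5), $\mathbb EU_t\ge\mathrm{OPT}_t$ in every round. The returned tuple therefore satisfies

$$\mathbb E f(S_t)\ge\rho\,\mathrm{OPT}_t-3\delta G_t\ge(1-1/e-4\delta)\,\mathrm{OPT}_t ,$$

where we used $\rho\ge1-1/e-\delta$.

In one run of Algorithm 2, each clock rings $\int\dot\theta_j/\theta_j\,d\tau=\ln(1/\delta)$ times in expectation. So Probe is called at most $Hr(1+\ln(1/\delta))$ times in expectation, and each call uses $O(NrT)$ queries. □

**Corollary 1.** *For FSM, and for FBIM under IC or LT, a fair ordering that is $(1-1/e-\epsilon)$-good in expectation can be computed in expected polynomial time. For FSM, no larger constant is attainable with polynomially many queries. For IC, no larger constant is attainable in polynomial time unless NP = RP.*

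**Proof of Corollary 1.** For FSM, combine Lemma 1 and Theorem 3.

Under IC or LT, $f(S)/n$ is the probability that $S$ meets a random reverse reachable set [20,21]. Draw $\lceil n^2\delta^{-2}(n+\ln(2/\delta))\rceil$ such sets, and let $\hat f(S)$ be $n$ times the fraction that $S$ meets. This function is monotone and submodular. By Hoeffding's inequality and a union bound, $|\hat f(S)-f(S)|\le\delta$ for all $S$ with probability at least $1-\delta$. Since $\mathrm{OPT}_k\ge1$, running the algorithm on $\hat f$ loses at most $3\delta$ more in the ratio. Rescaling $\epsilon$ gives the claim.

Optimality is already known for one community and one budget [2,7–9]. □

**Corollary 2.** *Let $f$ be non-negative, monotone, and submodular, and let a matroid be given by an independence oracle. In expected polynomial time, one can compute a random ordered base with the following property. For every $k$ up to the rank, the expected value of its first $k$ elements is at least $1-1/e-\epsilon$ times the best value of an independent set of size $k$.*

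**Proof of Corollary 2.** Let $\mathcal A_t$ consist of the tuples of $t$ distinct elements that form an independent set. Property 1 of Definition 2 follows from augmentation. For property 2, we use Brualdi's theorem [22]: any two bases $A,O$ admit a bijection $\phi:A\to O$, fixing $A\cap O$, such that $A-a+\phi(a)$ is a base for every $a\in A$. Apply it to the truncation of rank $t$, and then use Theorem 3. □

## 6. Conclusions and Future Work

We have studied how far the ratio $1/2$ for FBIM can be raised when one ordering must serve every total budget. In expectation, $1-1/e-\epsilon$ is attainable, and this is optimal for FSM and IC. If the returned ordering itself must be good at all budgets, no ratio above $(\sqrt5-1)/2$ is possible. Even $0.583$ is out of reach for FSM with polynomially many queries, and for IC in polynomial time unless NP = RP. Without community bounds, the two kinds of guarantee have the same polynomial-time limit, so the fairness budgets cause the separation.

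Three questions remain open. We do not know the exact limit for a single ordering, or even whether it exceeds $1/2$. We have not proved the bound $0.583$ under LT. Finally, Algorithm 3 uses a number of queries that is nearly linear in $T$ but of high degree in $r$, and a scalable version would be of practical interest.
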